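# One-pass sketching of an arbitrarily drifting signal below the Gaussian noise floor

Claude

*Autonomous unpublished manuscript*

**Abstract** The parameterized variants of frequent directions are tuned between two aims: suppressing noise and surviving concept drift. Their guarantees allow any drift, but they charge for the entire energy of the noise. We show that both aims can be met together. Let $A=Z+G\in\mathbb R^{n\times d}$ with $n\le e^d$. The signal $Z$ is any fixed matrix, and the rows of $G$ are independent isotropic Gaussians with standard deviations at most $s$. We give a randomized one-pass algorithm that returns, with probability 0.9, a $k$-row matrix $B$ such that

$$\|Z^TZ-B^TB\|_2=O\Big(\sigma_{k+1}^2(Z)\log^4d+s^2(\sqrt{nd}+d)\log^2d+s\sqrt d\,\|Z\|_2\Big).$$

It uses exact arithmetic and stores $O(ld)$ numbers. The sketch size $l$, assumed to be at most $d/2$, is $O(k\log^2d)$ times the logarithm of the signal-to-error ratio. One scale parameter must be known within a constant factor, or found by running logarithmically many copies. For $n\gg d$, the noise term $s^2\sqrt{nd}$ lies far below the noise floor $s^2n$. For signals of rank $k$ and $n\ge d$, the row space is recovered at the offline minimax rate up to logarithmic factors, with no assumption on the drift.

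**Keywords** Matrix sketching · Streaming data · Frequent directions · Concept drift · Matrix denoising

## 1 Introduction

A matrix whose rows arrive in a stream is often too large to store and must be replaced by a small sketch. Frequent directions (FD) (Liberty 2013) builds such a sketch by repeatedly shrinking its singular values, and has a guarantee on every stream. The incremental singular value decomposition (iSVD) (Brand 2002) only discards the smallest singular value. It is often more accurate, but can fail after a sudden change in the data. The α-FD algorithm (Ghashami et al. 2014) lies between the two.

Francis and Raimond (2018) treated shrinkage as a way of removing noise. Their β-FD algorithm reduces small singular values much more than large ones. Their experiments showed a trade-off: large β suited data with little drift, and small β suited data with sudden and major drift.

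This work asks whether a sketch has to choose between the two. An offline SVD averages noise efficiently and is indifferent to the order of the rows, but it stores $d^2$ numbers. We show that, for isotropic Gaussian noise, one pass and nearly linear memory give both properties up to logarithmic factors.

### 1.1 Data, noise and concept drift

The rows of the input are

$$a_t=z_t+g_t,\qquad g_t\sim N(0,s_t^2I_d)\ \text{independent},\qquad 0\le s_t\le s,\qquad t=1,\dots,n. \tag{1}$$

The signal rows $z_t$ and the noise levels $s_t$ are fixed in advance and are otherwise arbitrary. The signal may have any rank, and its drift may be sudden or gradual, major or minor. The noise level may drift as well. After conditioning on the signal, the model contains both synthetic families of Francis and Raimond (2018), the Random Noisy data and the Adversarial data.

We use the usual covariance and projection errors, but measure them against the signal $Z$.

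### 1.2 Overview of main contributions and scope

We propose the *attenuated probe sketch* (APS). The contributions are as follows.

- In model (1), with suitable parameters, APS satisfies the bound in the abstract. Its squared spectral projection error satisfies the same bound without the term $s\sqrt d\|Z\|_2$ (Theorem 1).
- For signals of rank $k$ and $n\ge d$, it recovers the row space at the offline minimax rate up to logarithmic factors (Corollary 1 and Sect. 5).
- It certifies its own accuracy. On every fixed input, with high probability, it either reports overflow or approximates $A^TA$ to a known accuracy by a low-rank matrix plus a multiple of the identity (Claim 2). This allows its scale parameter to be selected within a given range (Corollary 2).

The results are theoretical. Memory is counted in real numbers, as for FD. The signal may not depend on the noise or on the random choices of the algorithm. Constants and logarithmic factors have not been optimized.

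Section 2 reviews previous work and its limitations. Section 3 describes the algorithm, and Sect. 4 proves its guarantees. Section 5 compares them with earlier bounds, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notations used

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The first $t$ rows of $A$ form $A^{(t)}$. A best rank-$k$ approximation of $Z$ is $Z_k$, and $\sigma=\sigma_{k+1}(Z)$. The projector onto the row space of $B$ is $P_B$. For a symmetric matrix $K$, put $K[Y]=\operatorname{tr}(Y^TKY)$. The notation $x\lesssim y$ hides an absolute constant. Throughout, $d\ge32$ and

$$L=\lceil\ln d\rceil,\qquad J=15L.$$

### 2.2 Related works

#### 2.2.1 Frequent directions and its parameterized variants

With $l$ rows, FD, α-FD and β-FD satisfy

$$\|A^TA-B^TB\|\le \|A-A_k\|_F^2/(g-k)\qquad(k<g). \tag{2}$$

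Here $g\le l$ is the sum of the shrinkage weights (Ghashami et al. 2014, 2016; Francis and Raimond 2018). Robust FD (Luo et al. 2019) adds a multiple of the identity to the sketch and halves the bound of FD.

#### 2.2.2 Stochastic streaming methods

Oja's algorithm (Oja 1982) and the block power method average noise over many rows. Their statistical guarantees assume a common covariance for all rows (Mitliagkas et al. 2013; Jain et al. 2016; Allen-Zhu and Li 2017). Bienstock et al. (2022) estimate the final subspace of a drifting spiked model, assuming a spectral gap and a bound on the drift per step.

#### 2.2.3 Methods for arbitrary matrices

Price and Xun (2024) approximate the top eigenvector of an arbitrary stream in nearly linear memory when $\sigma_1^2(A)/\sigma_2^2(A)$ exceeds a multiple of $\log n\log d$. Kacham and Woodruff (2024) study the same problem in random order. Buzaglo et al. (2026) obtain regret $O(\sqrt{n\log d\log n})$ for online PCA in linear memory, for gain matrices of norm at most one.

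### 2.3 Limitations of previous works

Take a signal of rank $k$, unit noise and $n\gg d\gg k$. Offline PCA recovers a direction once its signal energy exceeds a multiple of $\sqrt{nd}$ (Cai and Zhang 2018). The streaming guarantees fall short in different ways.

- The right side of (2) is at least of order $nd/l$, whatever the weights.
- A bound in terms of $\sigma_{k+1}^2(A)$ is at least of order $n$.
- Each $a_ta_t^T$ has norm at least of order $d$, so the regret bound is at least of order $d\sqrt n$. It also concerns a sequence of predictions rather than one sketch.
- The stochastic guarantees restrict the drift.

### 2.4 Overcoming the limitations of previous methods

The noise contributes a large but harmless multiple of the identity to $A^TA$, and a fluctuation of size $s^2(\sqrt{nd}+d)$. We remove the first part by making every discarded update traceless. We also leave the stored matrix unshrunk. Attenuation is applied instead to auxiliary random probes, whose growth shows that a new direction must be stored.

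Several ingredients are borrowed. Karnin and Liberty (2015) enlarge a subspace whenever its residual becomes large. Price and Xun (2024) use the growth of an Oja iterate as a test, and use a Rademacher–Menshov argument like our Lemma 3. Studying matrix products at complex step sizes follows Sutter et al. (2017) and Buzaglo et al. (2026). Retiring each probe after one use is the sketch switching of Ben-Eliezer et al. (2020). The determinant sum in (13) is the online leverage score bound of Cohen et al. (2016).

The new elements are a certificate for indefinite updates that needs only $O(\log d)$ Taylor coefficients, and a weighted potential on which the noise and the tail of the signal have no net cost.

## 3 Proposed algorithm

### 3.1 Intuition

The algorithm keeps a growing subspace $V$. The letter $Q$ always denotes the projector onto the current $V^\perp$. Everything in $a_ta_t^T$ that involves $V$ is stored. What is lost is the traceless part $X_t$ of $Qa_ta_t^TQ$, so the sum of the $X_t$ must be kept small.

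Suppose a random vector is multiplied by $\exp(X_t/h)$ at each step, where $h$ is a scale parameter. Pure noise increases its expected squared length by a factor $1+O(s^4d/h^2)$ per row. Attenuation by $e^{-L/n}$ cancels this growth once $h$ is a large multiple of $s^2\sqrt{nd/L}$. A signal of energy much larger than $Lh$ should overcome the attenuation.

Under drift the $X_t$ do not commute, so the product of their exponentials is not the exponential of their sum. We therefore keep the step size as a formal variable $\zeta$ and store the vector as a polynomial in $\zeta$.

### 3.2 Attenuated probe sketch

A *probe* is a matrix $Y=[y_0,\dots,y_J]\in\mathbb R^{d\times(J+1)}$. Let $N$ be the shift matrix with $YN=[0,y_0,\dots,y_{J-1}]$. Put $\eta=1/h$ and

$$\mathcal M_X(Y)=\sum_{j=0}^J\frac{(\eta X)^jYN^j}{j!}.$$

This multiplies $\sum_jy_j\zeta^j$ by $\exp(\zeta\eta X)$ and drops the terms of degree above $J$.

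**Algorithm 1** APS

```
Input: length n, rank k, scale h > 0, budget p
V ← {0};  S ← 0;  ν ← 0;  i ← 1
Y_j ← [ω_j, 0, ..., 0] for j = 1..p,
      with ω_j independent and uniform on the unit sphere
for t = 1..n do
    if ‖Q a_t‖² > h then V ← V + span(a_t)           // heavy row
    r ← Q a_t;   μ ← ‖r‖²/(d − dim V);   X_t ← r rᵀ − μQ
    S ← S + a_t a_tᵀ − μI − X_t;   ν ← ν + μ
    Y_j ← e^(−L/n) M_{X_t}(Y_j) for j = i..p
    while ‖Q Y_i‖_F > e^L do                          // probe i fires
        V ← V + span(columns of Y_i);   i ← i + 1
    end while
end for
return B with rows √max(λ_j, 0) v_jᵀ,
       where (λ_j, v_j) are the top k eigenpairs of S
```

Each heavy row and each firing counts as an *enlargement*. Immediately after the $p$th enlargement, the algorithm stops and reports *overflow*. An iteration is *completed* if it ends without overflow. The sketch size is $l=p(J+1)$, and we always assume $l\le d/2$. Hence $\dim V\le d/2$.

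### 3.3 Space and running time

Each increment of $S$ vanishes when multiplied by $Q$ on both sides, and $V$ only grows. Thus $QSQ=0$, and $S$ is determined by its product with an orthonormal basis of $V$. Only $QY_j$ needs to be kept for each probe. The algorithm therefore stores $O(ld)$ numbers.

On $V^\perp$, the matrix $X_t$ is a rank-one matrix plus a multiple of the identity, so a row takes $O(dlL)$ operations. The enlargements and the final eigendecomposition take $O(dl^2)$ in total.

## 4 Theoretical guarantees

A subscript $t$ denotes the value at the end of iteration $t$, or at the moment of overflow if it occurs in that iteration. Put $R_t=X_1+\dots+X_t$ and $\tau=6Jh$. A heavy row has $X_t=0$. Hence, for completed iterations,

$$A^{(t)T}A^{(t)}=S_t+\nu_tI+R_t,\quad Q_tS_tQ_t=0,\quad X_t=Q_{t-1}X_tQ_{t-1},\quad\|X_t\|\le h. \tag{3}$$

Let $C_0,C_1$ be sufficiently large absolute constants, and define

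$$h_0=C_0\Big(L^2\sigma^2+s^2d+s^2\sqrt{nd/L}\Big).$$

For $k\ge1$ and $0<\delta<1$, the conditions on the parameters are

$$h\ge h_0,\qquad p\ge\frac{C_1kL}{\delta}\ln\Big(e+\frac{\|Z\|^2}{h}\Big),\qquad l\le d/2,\qquad n\le e^d. \tag{4}$$

We prove three claims. The first two need neither model (1) nor the lower bounds on $h$ and $p$.

**Claim 1.** For every fixed input, with probability at least $1-d^{-3/2}$, all completed iterations satisfy $\|R_tQ_t\|\le\tau$.

**Claim 2.** On the same event, all completed iterations satisfy $\|R_t\|\le(3+\log_2p)\tau$.

**Claim 3.** Under (1) and (4), the probability of overflow is at most $\delta+1/d$.

### 4.1 The certificate

Define

$$T_t(\zeta)=e^{\zeta\eta X_t}\cdots e^{\zeta\eta X_1}=\sum_{j\ge0}T_{t,j}\zeta^j.$$

At time $t$, an unused probe started from $\omega$ equals

$$\mathcal T_t\omega=e^{-tL/n}[T_{t,0}\omega,\dots,T_{t,J}\omega].$$

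We regard $\mathcal T_t$ as a linear map from $\mathbb R^d$ to the space of probes with the Frobenius norm.

**Lemma 1** *If $x$ is a real unit vector and $\|T_{t,j}^Tx\|\le e^{5L}$ for all $j\le J$, then $\|R_tx\|\le\tau$.*

*Proof* The $X_i$ are symmetric, so $T_t(\zeta)T_t(-\zeta)^T=I$. Let $f(\zeta)=\sum_{j\le J}\zeta^jT_{t,j}^Tx$. Then $f(\zeta)^Tf(-\zeta)$ equals 1 plus terms of degree above $J$. The coefficients of $f$ are real. Therefore, for real $y$ with $|y|\le1/4$,

$$\|f(\mathrm iy)\|^2=f(\mathrm iy)^Tf(-\mathrm iy)\le1+e^{10L}\sum_{j>J}(j+1)4^{-j}\le1+e^{10L}2^{-J}\le2.$$

Bernstein's inequality states that $|\varphi'(0)|\le J\max_{[-1,1]}|\varphi|$ for every complex polynomial $\varphi$ of degree at most $J$ (Borwein and Erdélyi 1995). Apply it to $\varphi(y)=v^Tf(\mathrm iy/4)$ for each real unit vector $v$. This gives $\|f'(0)\|\le4\sqrt2J\le6J$. Finally, $f'(0)=\eta R_tx$. □

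*Proof of Claim 1* We show that $\|Q_t\mathcal T_t\|\le e^{4L}$ at all completed iterations, with the stated probability.

Fix $i$, and consider the modified run in which probe $i$ never fires. This run does not depend on $\omega_i$, and it agrees with the real run until probe $i$ fires. Let $t$ be its first completed iteration, if any, that ends with current index $i$ and $\|Q_t\mathcal T_t\|>e^{4L}$. Let $v$ be a top right singular vector of this map.

Suppose the real run completes an iteration with current index $i$ and with the bound violated. Then the two runs agree through iteration $t$, and the test at its end gave $\|Q_t\mathcal T_t\omega_i\|_F\le e^L$. This forces $|v^T\omega_i|\le e^{-3L}$. Since $v$ is independent of $\omega_i$, this has probability at most $\sqrt d\,e^{-3L}$. A union bound over $p\le d$ probes gives $d^{-3/2}$.

Outside this event, $\|Q_tT_{t,j}\|\le e^{5L}$ for $j\le J$. Lemma 1 then applies to every unit vector in $V_t^\perp$. □

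*Proof of Claim 2* Fix a completed iteration $t$. Let $t_1<\dots<t_{m-1}$ be the earlier iterations that contain an enlargement, and put $t_0=0$, $t_m=t$. Then $m\le p$. The projectors

$$P_j=Q_{t_{j-1}}-Q_{t_j}\quad(j<m),\qquad P_m=Q_{t_{m-1}}$$

are mutually orthogonal and sum to $I$. They divide $R_t$ into $m\times m$ blocks.

By (3), $P_jX_i=0$ for $t_j<i\le t$. Thus the $j$th diagonal block is $P_j(R_{t_j-1}+X_{t_j})P_j$. Since $P_j\preceq Q_{t_j-1}$, its norm is at most $\tau+h\le2\tau$. Similarly, for $j<m$,

$$\|(I-Q_{t_j})R_tQ_{t_j}\|=\|(I-Q_{t_j})R_{t_j}Q_{t_j}\|\le\tau. \tag{5}$$

Bisect $\{1,\dots,m\}$ recursively. The blocks whose two indices are separated at a given level form a direct sum of matrices $\begin{pmatrix}0&E\\E^T&0\end{pmatrix}$. Each $E$ is a submatrix of a matrix in (5). Each of the $\lceil\log_2m\rceil$ levels therefore has norm at most $\tau$. Adding the diagonal proves the claim. □

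### 4.2 From the data to the signal

From now on we assume (1), $n\le e^d$ and $k<d/2$. Let $\Pi_t$ project onto the column space of $Z^{(t)}$. Put

$$\tilde Z^{(t)}=\Pi_tA^{(t)},\qquad\bar\nu_t=\sum_{i\le t}s_i^2,\qquad\bar h=\max(h,h_0).$$

**Lemma 2** *With probability at least $1-e^{-d}$ over the noise, for all $t\le n$,*

$$\|g_t\|\lesssim s\sqrt d,\qquad\|\tilde Z^{(t)}-Z^{(t)}\|\lesssim s\sqrt d, \tag{6}$$

$$\|A^{(t)T}A^{(t)}-\tilde Z^{(t)T}\tilde Z^{(t)}-\bar\nu_tI\|\lesssim s^2(\sqrt{nd}+d). \tag{7}$$

*Let $\mathcal E$ be the intersection of this event with the event of Claim 1. Then $\Pr(\mathcal E)\ge1-1/d$, and on $\mathcal E$ every completed iteration satisfies*

$$|\nu_t-\bar\nu_t|\lesssim L\bar h,\qquad\|Z^{(t)}Q_t\|^2\lesssim L\bar h. \tag{8}$$

*Proof* We have $\tilde Z^{(t)}-Z^{(t)}=\Pi_tG^{(t)}$. The columns of this matrix are i.i.d. Gaussian, with a covariance of rank at most $d$ and norm at most $s^2$. Its norm is thus stochastically dominated by $s$ times that of a standard Gaussian $d\times d$ matrix. The same is true of $\|g_t\|$. The norm of that Gaussian matrix exceeds $2\sqrt d+x$ with probability at most $e^{-x^2/2}$ (Vershynin 2018). This gives (6).

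The matrix in (7) equals

$$\big(G^{(t)T}G^{(t)}-\bar\nu_tI\big)-(\Pi_tG^{(t)})^T\Pi_tG^{(t)}.$$

At a fixed unit vector, the quadratic form of the first term is $\sum_is_i^2(\xi_i^2-1)$ with independent standard normal $\xi_i$. Its absolute value is $O(s^2(\sqrt{nx}+x))$ with probability $1-2e^{-x}$. Taking $x=6d$ and a union bound over a $1/4$-net of size $9^d$ gives (7). With suitable constants, (6) and (7) fail with probability at most $e^{-2d}$ for each $t$. Now take a union bound over $t$. Also $e^{-d}+d^{-3/2}\le1/d$.

On $\mathcal E$, (3), (7) and Claim 1 give, for every unit $x\perp V_t$,

$$\big|\|\tilde Z^{(t)}x\|^2+\bar\nu_t-\nu_t\big|\lesssim L\bar h.$$

Since $\dim V_t+k<d$, one such $x$ is also orthogonal to the rows of $Z_k$. For this vector, $\|\tilde Z^{(t)}x\|^2\lesssim\sigma^2+s^2d$, which proves the first bound in (8). Substituting that bound back and using (6) proves the second. □

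### 4.3 The number of enlargements

Three more lemmas are needed. The first controls the tail of the signal under decreasing weights.

**Lemma 3** *Let $I\succeq H_1\succeq\dots\succeq H_t\succeq0$ be $d\times d$ matrices, and suppose $\|\sum_iw_iw_i^T\|\le\sigma^2$. Then*

$$\Big\|\sum_iH_iw_iw_i^TH_i\Big\|\le(4+\log_2d)^2\sigma^2.$$

*Proof* Assume $\sigma>0$. Fix a unit vector $x$ and put $x_i=H_ix$. We must bound the norm of the vector $(w_i^Tx_i)_i$. For $i<j$ we have $\|x_i-x_j\|^2\le x^T(H_i-H_j)x$. Hence the squared increments of $x_i$ over intervals with disjoint interiors sum to at most 1.

We have $\|w_i\|^2\le\sigma^2$ and $\sum_i\|w_i\|^2\le d\sigma^2$. So the indices can be cut into at most $d+1$ consecutive groups, each with $\sum\|w_i\|^2\le2\sigma^2$. Number the groups from 0, and let $y_j$ be the first $x_i$ of group $j$. Replacing each $x_i$ by its $y_j$ changes the vector $(w_i^Tx_i)_i$ by at most $\sqrt2\sigma$.

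By the binary expansion of $j$, the vector $y_j$ is $y_0$ plus increments over dyadic intervals, at most one of each length. The term $y_0$ contributes norm at most $\sigma$. The increments $v$ of one length contribute squared norm at most

$$\sum_v\sum_i(w_i^Tv)^2\le\sigma^2\sum_v\|v\|^2\le\sigma^2.$$

There are at most $1+\log_2d$ lengths, and the triangle inequality finishes the proof. □

The next lemma bounds the effect of one row on a probe.

**Lemma 4** *Let $Q$ be an orthogonal projector of rank $d'\ge d/2$, and let $Q\preceq K\preceq2Q$. For $r=Qr$, put $X=rr^T-\|r\|^2Q/d'$ and*

$$\mathcal B_r(Y)=K[Y]+2\eta\langle KY,XYN\rangle+7\eta^2\big(\|XY\|_F^2+\|XKY\|_F^2\big).$$

*Define also*

$$W_K(z)=\eta\big(Qzz^TQ+Kzz^TK+\|Qz\|^2Q/d\big).$$

*(a) The quadratic form $\mathcal B_r$ is nonnegative. If $\|r\|^2\le h$, then $K[\mathcal M_X(Y)]\le\mathcal B_r(Y)$.*

*(b) Let $r=Q(z+g)$, where $g\sim N(0,\rho^2I)$, $\|Qz\|^2\le h$ and $0\le\rho^2d\le h$. Then, for an absolute constant $c_1\ge1$,*

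$$\mathbb E\,\mathcal B_r(Y)\le(1+c_1\eta^2\rho^4d)K[Y]+c_1W_K(z)[Y].$$

*Proof* (a) Since $K\preceq2I$, we have $\mathcal B_r(Y)\ge K[Y+\eta XYN]\ge0$.

If $\|r\|^2\le h$, then $\|\eta X\|\le1$. The series defining $\mathcal M_X$ gives

$$\|\mathcal M_X(Y)-Y\|_F\le(e-1)\eta\|XY\|_F.$$

In the terms with $j\ge2$, move one factor $X$ across the inner product. This gives

$$\langle KY,\mathcal M_X(Y)-Y-\eta XYN\rangle\le(e-2)\eta^2\|XKY\|_F\|XY\|_F.$$

Expand $K[\mathcal M_X(Y)]$ about $Y$ and use $2(e-1)^2+(e-2)<7$.

(b) Put $\bar z=Qz$. Gaussian moments give

$$\mathbb EX=\bar z\bar z^T-\|\bar z\|^2Q/d',\qquad\mathbb E\|r\|^4\lesssim\|\bar z\|^4+\rho^4d^2,$$

$$\mathbb E\|r\|^2rr^T=\big(\|\bar z\|^2+(d'+4)\rho^2\big)\bar z\bar z^T+\rho^2\big(\|\bar z\|^2+(d'+2)\rho^2\big)Q.$$

Also $X^2\preceq\|r\|^2rr^T+\|r\|^4Q/d'^2$. The assumptions on $\bar z$ and $\rho$ therefore imply, for an absolute constant $c$,

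$$\eta^2\mathbb EX^2\preceq c\big(\eta\bar z\bar z^T+\eta\|\bar z\|^2Q/d+\eta^2\rho^4d\,Q\big).$$

We have $K\bar z=Kz$, $\|KY\|_F\le2\|QY\|_F$ and $Q[Y]\le K[Y]$. Hence the last term of $\mathcal B_r$ has expectation $\lesssim W_K(z)[Y]+\eta^2\rho^4dK[Y]$. The middle term has expectation at most

$$\eta\big(\|Y^TKz\|^2+\|Y^T\bar z\|^2+8\|\bar z\|^2Q[Y]/d\big)\le8W_K(z)[Y].\qquad\square$$

For $K\succeq0$ and a linear map $\mathcal T$ from $\mathbb R^d$ to probes, let $\Gamma(K,\mathcal T)$ be the symmetric matrix of the form $\omega\mapsto K[\mathcal T\omega]/d$. Our potential is

$$\Psi(K,\mathcal T)=\ln\det\big(I+\Gamma(K,\mathcal T)\big).$$

It is nonnegative and increasing in $K$.

**Lemma 5** *Let $Q$ be an orthogonal projector and $Q\preceq K\preceq2Q$.*

*(a) If $W=QWQ\succeq0$, then $\Psi(K+W,\mathcal T)\le\Psi(K,\mathcal T)+(J+1)\operatorname{tr}W$.*

*(b) Let $0\preceq K'\preceq K$. If a unit vector $\omega$ satisfies $\|Q\mathcal T\omega\|_F>e^L$ and $K'[\mathcal T\omega]=0$, then $\Psi(K',\mathcal T)\le\Psi(K,\mathcal T)-L$.*

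*Proof* Write $\Gamma=\Gamma(K,\mathcal T)$.

(a) Let $\mathcal S=Q\mathcal T/\sqrt d$. Then $\Gamma\succeq\mathcal S^*\mathcal S$, so $\mathcal S(I+\Gamma)^{-1}\mathcal S^*\preceq I$. By concavity of $\ln\det$, the increase is at most the trace of $W\mathcal S(I+\Gamma)^{-1}\mathcal S^*$. Here $W$ acts on probes by left multiplication, and this operator has trace $(J+1)\operatorname{tr}W$.

(b) All generalized eigenvalues of $I+\Gamma$ relative to $I+\Gamma(K',\mathcal T)$ are at least 1. Testing with $\omega$ shows that the largest is at least $e^{2L}/d\ge e^L$. Their product is the ratio of the two determinants. □

*Proof of Claim 3* We show that $\Pr(\text{overflow and }\mathcal E)\le\delta$. Write $z_t=u_t+w_t$, where $u_t$ is row $t$ of $Z_k$. Then $\|\sum_tw_tw_t^T\|=\sigma^2$.

*Step 1: weights that absorb the tail.* For $H\succ0$, define the shorted matrix $H/V$ (Anderson 1971) by

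$$y^T(H/V)y=\min_{v\in V}(y+v)^TH(y+v).$$

It vanishes on $V$, increases with $H$ and decreases as $V$ grows. Also $I/V=Q$. If $\Delta=Q\Delta Q$ and $H-\Delta\succ0$, then $(H-\Delta)/V=H/V-\Delta$.

For the analysis only, set $D_0=0$, $K_t=(2I-D_t)/V_t$ and $D_t=D_{t-1}+\Delta_t$, where

$$\Delta_t=8c_1\eta\Big(Q_{t-1}w_tw_t^TQ_{t-1}+K_{t-1}w_tw_t^TK_{t-1}+\frac{\|w_t\|^2}{d}Q_{t-1}\Big).$$

We show by induction that $\|D_t\|\le1$. If this holds before time $t$, then $Q_0,\dots,Q_{t-1}$ and $K_0/2,\dots,K_{t-1}/2$ are decreasing sequences between $0$ and $I$. Lemma 3 is deterministic, so it gives

$$\|D_t\|\le8c_1\eta\sigma^2\big(5(4+\log_2d)^2+1\big)\le1,$$

because $h\ge C_0L^2\sigma^2$. Consequently $Q_t\preceq K_t\preceq2Q_t$.

*Step 2: one iteration.* Let $m_t$ be the number of enlargements so far, and put

$$\Phi_t=\Psi(K_t,\mathcal T_t)+Lm_t,\qquad\phi_t=\min\big(1,\eta\|Q_{t-1}u_t\|^2\big).$$

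Initially $\Phi_0=d\ln(1+2/d)\le2$. Let $\mathcal G_t$ be the event $\|g_t\|^2\le h/4$. Let $\mathbb E_{t-1}$ denote expectation given all the $\omega_j$ and $g_1,\dots,g_{t-1}$. We prove that, if iteration $t$ is started,

$$\mathbb E_{t-1}[\Phi_t\mathbf 1_{\mathcal G_t}]\le\Phi_{t-1}+c_2L\phi_t \tag{9}$$

for an absolute constant $c_2$.

Abbreviate $Q=Q_{t-1}$, $K=K_{t-1}$ and $K'=K-\Delta_t=(2I-D_t)/V_{t-1}$. Then $Q\preceq K'\preceq2Q$. Write $W=W_{K'}$, and note that $\operatorname{tr}W(z)\le6\eta\|Qz\|^2$.

During the iteration, use the weight $(2I-D_t)/V$ with the current $V$. When a probe fires, all its columns enter $V$. By Lemma 5(b), $\Psi$ falls by at least $L$, so $\Phi$ does not increase. Hence a row that is not heavy satisfies

$$\Phi_t\le\Psi(K',\mathcal T_t)+Lm_{t-1}. \tag{10}$$

A heavy row has $X_t=0$ and only decreases the weight, so it satisfies $\Phi_t\le\Phi_{t-1}+L$.

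First suppose $\phi_t>1/16$. If the row is not heavy, put $r=Qa_t$ and use Lemma 4 with $z=r$ and $\rho=0$. It gives $K'[\mathcal M_{X_t}(Y)]\le(K+c_1W(r))[Y]$. By (10) and Lemma 5(a), $\Phi_t\le\Phi_{t-1}+6c_1(J+1)$. So (9) holds whether or not the row is heavy.

Now suppose $\phi_t\le1/16$. Then $\|Qz_t\|\le\sqrt h/4+\sigma\le\sqrt h/2$, so the row is not heavy on $\mathcal G_t$. Since $K'w_t=Kw_t-\Delta_tw_t$ and $\|\Delta_t\|\le1$,

$$K'w_tw_t^TK'\preceq2Kw_tw_t^TK+2\sigma^2\Delta_t.$$

For $C_0\ge8c_1$ this implies $2c_1W(w_t)\preceq(\tfrac12+4c_1\eta\sigma^2)\Delta_t\preceq\Delta_t$. Therefore

$$c_1W(z_t)\preceq2c_1W(u_t)+2c_1W(w_t)\preceq2c_1W(u_t)+\Delta_t. \tag{11}$$

The choice of $h_0$ also gives $c_1\eta^2s^4d\le2L/n$. Take the form $\mathcal B_r$ with weight $K'$ and $r=Qa_t$, which is defined for every value of $g_t$. Lemma 4(b) and (11) yield

$$e^{-2L/n}\,\mathbb E_{t-1}\mathcal B_r(Y)\le\big(K+2c_1W(u_t)\big)[Y]. \tag{12}$$

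Let $\hat\Gamma$ be the matrix of the form $\omega\mapsto e^{-2L/n}\mathcal B_r(\mathcal T_{t-1}\omega)/d$. By Lemma 4(a), $\hat\Gamma\succeq0$ always, and $\Gamma(K',\mathcal T_t)\preceq\hat\Gamma$ on $\mathcal G_t$. Jensen's inequality, (12) and Lemma 5(a) give

$$\mathbb E_{t-1}\big[\Psi(K',\mathcal T_t)\mathbf 1_{\mathcal G_t}\big]\le\ln\det(I+\mathbb E_{t-1}\hat\Gamma)\le\Psi(K,\mathcal T_{t-1})+12c_1(J+1)\phi_t.$$

Together with (10), this proves (9).

*Step 3: the sum of the $\phi_t$.* On $\mathcal E$, (8) and $\|Z-Z_k\|=\sigma$ show that every completed iteration satisfies

$$\|Z_k^{(t)}Q_t\|^2\le\lambda:=c_3Lh$$

for an absolute constant $c_3\ge1$. Put $F_t=\lambda I+\sum_{i\le t}u_iu_i^T$ and $x_t=u_t^TF_{t-1}^{-1}u_t$.

If iteration $t$ is started, then $Q_{t-1}F_{t-1}Q_{t-1}\preceq2\lambda I$. By Cauchy–Schwarz,

$$\|Q_{t-1}u_t\|^2=(Q_{t-1}u_t)^Tu_t\le\sqrt{2\lambda}\,\|Q_{t-1}u_t\|\sqrt{x_t}.$$

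Thus $\phi_t\le2\lambda\eta\min(1,x_t)\le4\lambda\eta\ln(1+x_t)$. Since $\det F_t=(1+x_t)\det F_{t-1}$, on $\mathcal E$ we have

$$\sum_t\phi_t\le4\lambda\eta\ln\det(I+Z_k^TZ_k/\lambda)\le b:=4c_3Lk\ln(e+\|Z\|^2/h). \tag{13}$$

*Step 4: stopping.* Let

$$M_t=\Phi_t+c_2L\Big(b-\sum_{i\le t}\phi_i\Big)$$

as long as $\mathcal G_1,\dots,\mathcal G_t$ hold and $\sum_{i\le t}\phi_i\le b$. Set $M_t=0$ from the first time either condition fails, and keep $M_t$ constant after an overflow. The number $\phi_t$ is determined before $g_t$ is drawn. So (9) shows that $M_t$ is a nonnegative supermartingale.

On $\mathcal E$ neither condition fails, by (6), (13) and $h\ge C_0s^2d$. An overflow on $\mathcal E$ therefore gives $M_n\ge pL$. By Markov's inequality and (4),

$$\Pr(\text{overflow and }\mathcal E)\le\frac{2+c_2Lb}{pL}\le\delta. \tag{14}$$

Since $\Pr(\mathcal E)\ge1-1/d$, the claim follows. □

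### 4.4 Error bounds

**Theorem 1** *Let $Z\in\mathbb R^{n\times d}$ be any fixed matrix, let the input follow (1), and let the parameters satisfy (4). Put $\varepsilon=Lh\ln p$. With probability at least $1-\delta-1/d$, APS does not overflow, and its output $B\in\mathbb R^{k\times d}$ has covariance error*

$$\|Z^TZ-B^TB\|\lesssim\varepsilon+s\sqrt d\,\|Z\|.$$

*On the same event, its projection errors satisfy*

$$\|Z-ZP_B\|^2\lesssim\varepsilon,\qquad\|Z-ZP_B\|_F^2-\|Z-Z_k\|_F^2\lesssim k\varepsilon.$$

*If moreover $h\lesssim h_0$, then*

$$\varepsilon\lesssim\Big(L^3\sigma_{k+1}^2(Z)+s^2\sqrt{ndL}+s^2dL\Big)\ln p,\qquad\text{where }\ln p\le L.$$

*Proof* By Lemma 2 and (14), with the stated probability $\mathcal E$ holds and there is no overflow. Write $\tilde Z=\tilde Z^{(n)}$. Combining (3), Claim 2, (7) and (8) gives $\|S_n-\tilde Z^T\tilde Z\|\lesssim\varepsilon$.

By (6), $\sigma_{k+1}^2(\tilde Z)\lesssim\sigma^2+s^2d\lesssim\varepsilon$. Weyl's inequality then shows that every eigenvalue of $S_n$ discarded in forming $B$ has absolute value $\lesssim\varepsilon$. Hence

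$$\|B^TB-\tilde Z^T\tilde Z\|\lesssim\varepsilon,\qquad\|\tilde Z-Z\|\lesssim s\sqrt d. \tag{15}$$

The covariance bound follows, since $s^2d\lesssim\varepsilon$. If $Bx=0$ and $\|x\|=1$, then (15) gives $\|\tilde Zx\|^2\lesssim\varepsilon$, and so $\|Zx\|^2\lesssim\varepsilon$. This is the spectral projection bound.

Finally, $Z_k$ and $Z-Z_k$ have orthogonal column spaces. Therefore

$$\|Z(I-P_B)\|_F^2=\|Z_k(I-P_B)\|_F^2+\|(Z-Z_k)(I-P_B)\|_F^2\le k\|Z(I-P_B)\|^2+\|Z-Z_k\|_F^2.\qquad\square$$

Taking $\delta=1/20$ gives the statement in the abstract.

**Corollary 1** *If in addition $Z$ has rank $k$, then on the same event*

$$\|P_Z(I-P_B)\|\lesssim\frac{s\sqrt d}{\sigma_k(Z)}+\frac{\varepsilon}{\sigma_k^2(Z)}.$$

*Proof* By (15), the bound is trivial unless $\|\tilde Z-Z\|\le\sigma_k(Z)/2$. In that case $\tilde Z=\Pi_nA$ has rank $k$, and $\sigma_k(\tilde Z)\ge\sigma_k(Z)/2$. Again by (15),

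$$\sigma_k(Z)\|P_Z(I-P_{\tilde Z})\|\le\|Z(I-P_{\tilde Z})\|\lesssim s\sqrt d,$$

$$\sigma_k^2(\tilde Z)\|P_{\tilde Z}(I-P_B)\|\le\|\tilde Z^T\tilde Z(I-P_B)\|\lesssim\varepsilon.$$

The triangle inequality gives the result. □

The noise level and $\sigma_{k+1}(Z)$ need not be known.

**Corollary 2** *Assume (1) and $n\le e^d$. Suppose we are given $0<h_-\le h_+$ with $\max(h_0,\|Z\|^2)\le h_+$. Put*

$$q=1+\lceil\log_2(h_+/h_-)\rceil,\qquad p=\lceil C_1kL\delta^{-1}\ln(e+h_+/h_-)\rceil,$$

*and assume $p(J+1)\le d/2$. Run $q$ copies of APS with scales $h_-,2h_-,4h_-,\dots$, and use the smallest scale that does not overflow. With probability at least $1-\delta-q/d$, such a scale exists and the error bounds of Theorem 1 hold with $h=2\max(h_0,h_-)$.*

*Proof* One copy has a scale between $\max(h_0,h_-)$ and twice this value, and so satisfies (4). By (14), Lemma 2 and Claim 1, the following hold except with probability $\delta+e^{-d}+qd^{-3/2}\le\delta+q/d$: this copy does not overflow, (6) and (7) hold, and the event of Claim 1 holds for every copy. The selected copy then has $\bar h\le2\max(h_0,h_-)$. The derivation of (15) used only (3), Claim 2 and Lemma 2. It therefore applies to the selected copy with $\bar h$ in place of $h$. □

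## 5 Results and discussion

### 5.1 Comparison with previous guarantees

Table 1 compares the guarantees for a signal of rank $k$, with unit noise and $n\gg d\gg k$. It compares proved bounds. No experiments are reported.

**Table 1** Size of the error bound, omitting logarithmic factors

| Guarantee | Memory | Error bound |
|---|---|---|
| FD, α-FD and β-FD, Eq. (2) | $ld$ | at least $nd/l$ |
| Any bound in terms of $\sigma_{k+1}^2(A)$ | any | at least $n$ |
| APS, squared spectral projection error | $kd$ | $\sqrt{nd}$ |
| Offline SVD, squared spectral projection error | $d^2$ | $\sqrt{nd}$ |

For a signal of higher rank, $\sigma_{k+1}^2(Z)\le\|Z-Z_j\|_F^2/(k+1-j)$ for every $j\le k$. So a polylogarithmic increase in $k$ brings the signal term of Theorem 1 below the bound (2) that FD would have on the *noiseless* stream. For $s=0$, the theorem gives a spectral guarantee of the kind studied by Price and Xun (2024), for every $k$ and with larger logarithmic factors.

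### 5.2 Comparison with the offline optimum

Cai and Zhang (2018) prove the following lower bound. Suppose the noise is standard Gaussian and $k\le\min(n/16,d/2)$. For every estimator $\hat P$ of the rank-$k$ projector $P_Z$, there is a matrix $Z$ of rank $k$ with $\sigma_k(Z)\ge\theta$ such that

$$\mathbb E\|P_Z(I-\hat P)\|^2\gtrsim\min\Big\{1,\frac{d(\theta^2+n)}{\theta^4}\Big\}.$$

This holds with unlimited memory. For $n\ge d$ and $h\lesssim h_0$, Corollary 1 gives

$$\|P_Z(I-P_B)\|^2\lesssim\frac{d(\theta^2+nL^4)}{\theta^4}$$

with probability $1-\delta-1/d$. The two rates differ by at most a factor $O(L^4)$, and only by a constant when $\theta^2\ge nL^4$.

Taking $\theta^2=\sqrt{nd}$ in the lower bound shows that an expected squared projection error of order $\sqrt{nd}$ is unavoidable. The term $\sigma_{k+1}^2(Z)$ is unavoidable for any output with $k$ rows.

## 6 Conclusion

The shrinkage parameters of FD trade the suppression of noise against robustness to drift. For a fixed signal in isotropic Gaussian noise, this trade-off can be avoided at a logarithmic cost in error and memory. The proposed algorithm attenuates random probes rather than the singular values of the sketch. It tolerates arbitrary drift, and pays for the fluctuation of the noise rather than for its energy. The best logarithmic factors are not determined here. Nor do we settle whether a deterministic algorithm can give the same guarantee, or whether the signal may react to the sketch.
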